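# The Price of Unknown Group Sizes: Sharp Exponents for Memoryless Aggregate-Based Tolls in Linear Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujishima (2025) shows that, with two identical roads and two groups of drivers, a toll that responds only to aggregate traffic leads replicator dynamics to the utilitarian optimum. The planner there knows the size and the value of time (VOT) of each group. We determine how much is lost without this knowledge. We keep the single origin–destination pair and the linear link costs, let VOTs range over $[1,\kappa]$, and allow every toll that is a Lipschitz function of current path flows. A toll is judged by its worst ratio of VOT-weighted travel cost to the optimum, over all populations, all equilibria, and all limit points of interior replicator trajectories. On two identical roads, the best ratio is $(\kappa/256)^{1/5}$ up to an additive constant. On $K$ identical roads, it has order $\kappa^{1/(2K+1)}$ for each fixed $K\ge2$. In the worst case over networks, it has order $\kappa^{1/3}$, against $\kappa^{1/2}$ without tolls. The cube-root loss already occurs with two unequal roads and two known VOTs, when only the group sizes are unknown.

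## 1 Introduction

This study asks how well a planner can price a congested network when she sees only aggregate traffic and does not know how the drivers' values of time are distributed. When all drivers have the same known VOT, Sandholm (2002, 2005) shows that charging the current congestion externality leads to efficiency, and that the planner needs no information about demand. When VOTs differ, the externality on a road depends on who is using it, and traffic counts do not reveal this.

Fujishima (2025) responds by imputing to each path the mix of drivers that it carries at the social optimum. For two groups and two identical paths, the resulting toll makes the optimum globally stable under replicator dynamics. To compute the imputation, however, the planner must know the population. The problem that motivated Sandholm, namely finding one rule that works for an unknown population, is explicitly set aside.

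We show that this knowledge cannot be dispensed with, and we measure its value. We work in Fujishima's model, which has one origin, one destination and linear link costs. The planner knows the network and knows that VOTs lie in $[1,\kappa]$. She may use any Lipschitz map from current path flows to path tolls, so her tolls can be large, nonlinear and nonlocal, but they have no memory. Let $\rho^*$ be the smallest ratio of long-run social cost to optimal social cost that she can guarantee, where every Nash equilibrium counts as a possible long-run state. Our results are as follows.

| Network | Lower bound on $\rho^*$ | Upper bound on $\rho^*$ |
|---|---|---|
| Two identical paths | $(\kappa/256)^{1/5}-\frac12$ | $(\kappa/256)^{1/5}+6$ |
| $K\ge2$ identical paths | $\kappa^{1/(2K+1)}/(2K^3)$ | $\Lambda_K\,\kappa^{1/(2K+1)}$ |
| Worst case over all networks | $\kappa^{1/3}/8$ | $3\kappa^{1/3}$ |

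The constant $\Lambda_K$ depends only on $K$. Each upper bound holds at every equilibrium and at every limit point of every interior replicator trajectory. In the first row, it is achieved by a linear toll of the form that Fujishima uses, with coefficients that depend only on $\kappa$. In the last row, it is achieved by affine link tolls, and it does not depend on the size of the network.

The lower bounds rest on a distinction that goes back to Spence (1975). An equilibrium constrains the VOT of the marginal driver, whereas welfare depends on all drivers. Raising VOTs on the fastest path, or lowering them on the slowest, changes the optimum and leaves the equilibrium in place. With unequal paths there is a second obstacle. A continuous rule in effect commits to one path as the express route, and each choice is wrong for some population.

Apart from Fujishima (2025), the closest work concerns tolls that are robust to unknown price sensitivities. Brown and Marden (2018) show that large flow-dependent tolls bring *unweighted* total travel time arbitrarily close to its minimum. Brown and Marden (2019) and Ferguson et al. (2019) study the same objective under restrictions on what the planner knows. Their optimum does not depend on the population. Ours does, which is why a loss remains even with unbounded tolls and full knowledge of the network. We borrow from Brown and Marden the idea of using a large toll to make aggregate flows insensitive to VOTs.

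For a known population, fixed anonymous tolls support the optimum (Yang and Huang, 2004; see also Fleischer et al., 2004). Han and Yang (2008) bound the inefficiency of given tolls under both the weighted and the unweighted criterion, and Guo and Yang (2009) bound the gap between the two criteria. We know of no earlier tight bound for the weighted criterion that ranges over all aggregate-based toll rules.

Two positive results on evolutionary implementation mark the boundary of ours. Zusai (2018) shows that aggregate observations suffice, without knowledge of the type distribution, when heterogeneity enters payoffs additively. Lahkar and Mukherjee (2021) allow unknown preferences but let the planner see the disaggregated state. Here heterogeneity multiplies the congestion cost, and the disaggregated state is hidden.

Section 2 sets up the model and the performance measure. Section 3 states the bounds, starting from Fujishima's network. Section 4 concludes, and the Appendix contains the longer proofs.

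## 2 Congestion Game with an Unknown Population

A unit mass of drivers travels from Home to Work in a network $G$ with $K$ paths. The travel time on a link equals its flow. Let $\Delta$ be the link–path incidence matrix and let $\Phi=\Delta'\Delta$. An *aggregate state* is a vector $x$ of path flows in the unit simplex $X\subset\mathbb R^K$. The travel time on path $k$ is $(\Phi x)_k$. By *$K$ identical paths* we mean the case $\Phi=I_K$.

We write $\langle a,b\rangle=a'\Phi b$ and $\|a\|^2=\langle a,a\rangle$. This form is positive semidefinite, and it is nonnegative on pairs of nonnegative vectors. Let $\nu=\min_{x\in X}\|x\|^2>0$.

Fix $\kappa>1$. A *population* consists of finitely many groups with distinct VOTs $\theta_r\in[1,\kappa]$ and masses $m_r>0$ that sum to one. We rank the drivers by decreasing VOT and let $q(u)$ be the VOT at rank $u\in(0,1)$. A *population state* $z$ places mass $z_{rk}\ge0$ of group $r$ on path $k$, with $\sum_kz_{rk}=m_r$. Its aggregate state is $x=\sum_rz_r$.

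A *toll policy* is a Lipschitz map $\tau:X\to\mathbb R^K$. It may depend on $G$ and $\kappa$, but not on the population. Group $r$'s cost on path $k$ is
$$c_{rk}(x)=\theta_r(\Phi x)_k+\tau_k(x).$$
Adding the same amount to all path tolls affects nothing below, so tolls can always be made nonnegative.

A state is a *Nash equilibrium* if every group uses only its cheapest paths. One exists by Kakutani's theorem. The *replicator dynamics* are
$$\dot z_{rk}=z_{rk}(\bar c_r-c_{rk}),\qquad \bar c_r=\frac1{m_r}\sum_\ell z_{r\ell}c_{r\ell}.$$
A trajectory is *interior* if all its coordinates are positive. Along such a trajectory,
$$\frac{d}{dt}\ln\frac{z_{rk}}{z_{r\ell}}=c_{r\ell}-c_{rk}.\tag{1}$$

### 2.1 Social cost and guarantees

Tolls are transfers, so utilitarian welfare is the negative of the social cost
$$C(z)=\sum_r\theta_r\langle z_r,x\rangle .$$
Let $C^*$ be its minimum for the given population.

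A *long-run state* is a Nash equilibrium or an $\omega$-limit point of an interior trajectory. We define
$$\rho(\tau)=\sup_{\text{populations}}\ \sup_{\text{long-run }z}\frac{C(z)}{C^*},\qquad \rho^*(G,\kappa)=\inf_\tau\rho(\tau).$$
Counting every equilibrium is in line with Fujishima's requirement of global stability, which rejects a policy even when its only inefficient equilibrium is a saddle point.

**Observation 1.** *Let $\mu=\sum_rm_r\sqrt{\theta_r}\ge1$. Then $C^*\ge\nu\mu^2$.*

*Proof.* By the inequality of arithmetic and geometric means,
$$C(z)=\sum_{r,s}\frac{\theta_r+\theta_s}2\langle z_r,z_s\rangle\ge\Big\|\sum_r\sqrt{\theta_r}\,z_r\Big\|^2\ge\nu\mu^2.\qquad\square$$

### 2.2 Affine link tolls

Given $x^\circ\in X$ and $M\ge0$, consider the policy
$$\tau(x)=M\Phi(x-x^\circ).\tag{2}$$
On each link, it charges $M$ times the difference between the current flow and a reference flow.

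**Observation 2.** *Under (2), for every population, every long-run state $z$ is a Nash equilibrium. If $M>0$, then*
$$C(z)\le\Big(1+\frac{\kappa}{4M}\Big)C(z^\circ)$$
*for every population state $z^\circ$ whose aggregate state is $x^\circ$.*

*Proof.* See Appendix. $\square$

The proof uses standard tools. The Lyapunov function is the logarithm of one of the kind in Fujishima (2025), and the cost comparison is a variational-inequality argument like that of Lazar and Pedarsani (2021, Theorem 1).

Two benchmarks follow. First, a planner who knows the population can choose an optimal $x^\circ$ and bring the ratio arbitrarily close to one on any network.

Second, without tolls the worst-case ratio has order $\sqrt\kappa$. An untolled equilibrium minimizes $\|x\|^2$ and gives everyone travel time $\nu$. Its cost is therefore $\nu\sum_rm_r\theta_r\le\nu\sqrt\kappa\,\mu\le\sqrt\kappa\,C^*$. Conversely, take two identical paths, and give VOT $\kappa$ to mass $\kappa^{-1/2}$ and VOT $1$ to the rest. The untolled cost is at least $\sqrt\kappa/2$, while separating the groups costs at most $2$.

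## 3 Limits of aggregate-based pricing

Fujishima's own example already shows that exact efficiency requires knowledge of the group sizes.

**Example 1.** Take two identical paths and VOTs $1$ and $3$, and let $m$ be the mass of the high-VOT group. For $m=\frac12$ this is Example 1 of Fujishima (2025), rescaled. There, an optimum places mass $\frac5{12}$ of the high-VOT group on one path and everyone else on the other.

Suppose that a policy makes this state an equilibrium. For any $m\in(\frac5{12},1)$, the state with the same description has the same path flows, and each group uses the same paths as before. It is therefore still an equilibrium. Placing mass $x$ of the high-VOT group alone on the first path costs $3x^2+(1-x)(1+2m-3x)$, whose derivative at $x=\frac5{12}$ is $1-2m$. Hence the equilibrium is inefficient unless $m=\frac12$.

### 3.1 Two identical paths

**Theorem 1.** *Let $G$ consist of two identical paths, and let $\lambda=(\kappa/256)^{1/5}$.*

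*(a) Under every toll policy, some population with VOTs in $[1,\kappa]$ and at most three groups has a Nash equilibrium with $C(z)\ge(\lambda-\frac12)C^*$.*

*(b) The policy $\tau(x)=(64\lambda^3x_1,\,0)$ has $\rho(\tau)\le\lambda+6$.*

*Proof.* See Appendix. $\square$

On this network, Fujishima's toll charges each path its flow times an imputed VOT. The policy in (b) has the same form, with coefficients $64\lambda^3$ and $0$. No nonlinear policy improves its guarantee by more than $6.5$.

### 3.2 Many identical paths

**Theorem 2.** *Let $G$ consist of $K\ge2$ identical paths, and let $\lambda=\kappa^{1/(2K+1)}$.*

*(a) Under every toll policy, some population with VOTs in $[1,\kappa]$ and at most $K+1$ groups has a Nash equilibrium with $C(z)\ge\lambda C^*/(2K^3)$.*

*(b) Some toll policy has $\rho(\tau)\le\Lambda_K\lambda$, where $\Lambda_K$ depends only on $K$.*

*Proof.* See Appendix. $\square$

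The policy in (b) arranges the paths as a ladder of increasingly fast and expensive lanes. The surcharge for each step depends on the share of traffic that takes it. We have no potential function for this policy, and we do not claim that trajectories converge. We show instead that drivers become sorted by VOT and that the flows that matter oscillate by at most a constant factor. This suffices for the cost bound.

### 3.3 General networks

**Theorem 3.** *Let $\lambda=\kappa^{1/3}$.*

*(a) Let $G$ consist of two independent paths, with $1$ and $\lceil\lambda\rceil$ links. Under every toll policy, there is a population with VOTs in $\{1,\kappa\}$ and a set of states on which $C(z)\ge\lambda C^*/8$. This set contains a Nash equilibrium, has nonempty interior in the state space, and is forward invariant under replicator dynamics.*

*(b) On every network of Section 2, some policy of the form (2), depending only on the network and $\kappa$, has $\rho(\tau)\le3\lambda$.*

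*Consequently, $\kappa^{1/3}/8\le\sup_G\rho^*(G,\kappa)\le3\kappa^{1/3}$.*

*Proof.* See Appendix. $\square$

**Remark 1.** Part (a) keeps Fujishima's two paths and two known VOTs. The paths differ in length, and a single number, the mass of the high-VOT group in $[0,1]$, is unknown. The loss persists forever from an open set of initial states, so disregarding unstable equilibria does not remove it.

The idea of (b) is that a network on which the untolled flow performs badly must contain a good express route. We find that route in the optimum of the population for which the untolled flow is worst. We then multiply its traffic by $\kappa^{1/3}$ and use the result as the reference flow for all populations.

## 4 Conclusion

Fujishima's result cannot be extended to unknown group sizes by any Lipschitz toll on current aggregate flows. Such tolls are still useful: they reduce the worst-case loss over networks from order $\kappa^{1/2}$ to order $\kappa^{1/3}$, and no further. On $K$ identical paths, the best exponent is $1/(2K+1)$.

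The bounds describe growth in $\kappa$, and the lower bounds in the theorems exceed one only for large $\kappa$. The exact guarantee for moderate $\kappa$ remains open. We have not optimized $\Lambda_K$, and we do not claim that the reference flow in Theorem 3(b) can be computed efficiently. Nonlinear link costs, and planners who experiment and remember the outcomes, lie outside our model.

## Appendix

### Proof of Observation 2

The function
$$P(z)=\frac12\|x-x^\circ\|^2+\sum_r\frac{\theta_r}{\theta_r+M}\langle z_r,x^\circ\rangle$$
is convex, and $\partial P/\partial z_{rk}=c_{rk}/(\theta_r+M)$. Its minimizers are therefore exactly the Nash equilibria. Let $\hat z$ be one of them, and set
$$V(z)=-\sum_{r,k}\frac{\hat z_{rk}\ln z_{rk}}{\theta_r+M}\ge0 .$$
Along an interior trajectory,
$$\dot P=-\sum_{r,k}\frac{z_{rk}(c_{rk}-\bar c_r)^2}{\theta_r+M}\le0,\qquad \dot V=\nabla P(z)'(\hat z-z)\le P(\hat z)-P(z).$$
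Since $V\ge0$, the value $P(z(t))$ decreases to $P(\hat z)$. Thus every limit point is an equilibrium.

Now let $z$ be an equilibrium and let $w=\sum_r\theta_rz_r^\circ$. The inequality $\sum_r(z_r-z_r^\circ)'c_r(x)\le0$ gives
$$C(z)\le C(z^\circ)+\langle w,x-x^\circ\rangle-M\|x-x^\circ\|^2\le C(z^\circ)+\frac{\|w\|^2}{4M}.$$
Because $0\le w\le\kappa x^\circ$, we have $\|w\|^2\le\kappa\langle w,x^\circ\rangle=\kappa C(z^\circ)$. $\square$

### A lemma for two paths

When there are two paths, we write $x$ for $x_1$. We let $g_\theta(x)$ be the cost of path 2 minus the cost of path 1, tolls included, for a driver with VOT $\theta$.

**Lemma A.** *Let $0\le a<b\le1$.*

*(i) Suppose that the groups with $g_{\theta_r}(a)\ge0$ have total mass at least $a$, and that those with $g_{\theta_r}(b)>0$ have total mass at most $b$. Then some Nash equilibrium has $x\in[a,b]$.*

*(ii) Suppose that either $a=0$ or all groups have $g_{\theta_r}(a)\ge0$, and that either $b=1$ or all groups have $g_{\theta_r}(b)\le0$. Then $\{z:a\le x\le b\}$ contains a Nash equilibrium and is forward invariant.*

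*Proof.* (i) Let $U(x)$ be the mass of the groups with $g_{\theta_r}(x)\ge0$. This function is upper semicontinuous, so there is a largest $\hat x\in[a,b]$ with $U(\hat x)\ge\hat x$. The groups with $g_{\theta_r}(\hat x)>0$ have mass at most $\hat x$. This is assumed if $\hat x=b$. Otherwise, their mass is at most $U(x)<x$ for all $x$ slightly above $\hat x$. Splitting the indifferent groups now gives an equilibrium with flow $\hat x$.

(ii) The hypotheses imply those of (i). Moreover, $\dot x=\sum_rz_{r1}z_{r2}\,g_{\theta_r}(x)/m_r$. The Lipschitz vector field therefore points weakly inward on every face of the polytope $\{z:a\le x\le b\}$, which is invariant by Nagumo's theorem. $\square$

### Proof of Theorem 1

**(a)** We may assume $\lambda>3/2$, since otherwise the claim is trivial. Let $a=1/(8\lambda)$ and $T=8\lambda^2$. For $x<\frac12$, the value $g_\theta(x)$ increases with $\theta$. At $x=\frac12$ it does not depend on $\theta$, and we label the paths so that $g_\theta(\frac12)\le0$.

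*Case 1: $g_T(a)\le0$.* Give VOT $T$ to mass $1/(2\lambda)$ and VOT $1$ to the rest. By Lemma A, some equilibrium has $x\le a$. At least $3/(8\lambda)$ of the first group then uses path 2, so $C\ge3\lambda(1-a)$. Separating the groups gives $C^*\le T/(4\lambda^2)+1=3$. The ratio is at least $\lambda-\frac18$.

*Case 2: $g_T(a)>0$.* Give VOT $T$ to mass $a$, VOT $\kappa$ to mass $\varepsilon=1/(16\lambda^2)$, and VOT $1$ to the rest. By Lemma A(i), some equilibrium has $x\in[a,\frac12]$. All travel times are then at least $a$, so $C\ge\kappa\varepsilon a=2\lambda^2$. Giving the top group its own path yields $C^*\le\kappa\varepsilon^2+Ta+1=2\lambda+1$. The ratio is at least $\lambda-\frac12$.

**(b)** Let $\beta=64\lambda^3$, so that $\beta/\kappa=1/(4\lambda^2)$. Up to a term common to both paths, the policy is (2) with $M=\beta/2$ and $x^\circ=(0,1)$. By Observation 2, it suffices to consider equilibria.

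We have $g_\theta(x)=\theta(1-2x)-\beta x$, so an equilibrium has $0<x<\frac12$. Let $t=\beta x/(1-2x)$. Drivers on path 1 have VOT at least $t$, and drivers on path 2 have VOT at most $t$. An optimum also puts the highest VOTs on the faster path. Hence, with $W(u)=\int_0^uq$, there is $y\le\frac12$ such that
$$C=xW(x)+(1-x)\big(W(1)-W(x)\big),\qquad C^*=yW(y)+(1-y)\big(W(1)-W(y)\big).$$

*Case 1: $y\le x$.* Only ranks below $y$ can be slower than at the optimum, so $C\le C^*+xW(y)$. If $y\ge x/(\lambda+1)$, then $xW(y)\le(\lambda+1)C^*$. Otherwise, using $y\ge W(y)/\kappa$ and $(1-y)t\ge\beta x$, we obtain
$$C^*\ge yW(y)+(1-y)(x-y)t\ge\frac{W(y)^2}{\kappa}+\frac{\lambda}{\lambda+1}\beta x^2\ge\frac{xW(y)}{\sqrt{\lambda(\lambda+1)}}.$$
Either way, $C\le(\lambda+2)C^*$.

*Case 2: $y>x$.* Ranks outside $(x,y)$ take at most twice as long as at the optimum. Thus $C\le2C^*+B$, where $B=W(y)-W(x)$. It remains to show that $B\le(\lambda+4)C^*$. This is immediate if $y\ge1/(\lambda+4)$.

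Otherwise, let $A=B+tx$. Then $A\le W(y)$ and $A\le ty$, so $C^*\ge A^2/t+(1-y)^2$. Maximizing first over $A$ and then over $x$ in the numerator gives
$$B-\frac{\lambda A^2}{t}\le t\Big(\frac1{4\lambda}-x\Big)=\frac{\beta x\big(\frac1{4\lambda}-x\big)}{1-2x}\le\frac{\lambda}{1-2x}\le(\lambda+4)(1-y)^2 .$$
The last step uses $(1-2x)(1-y)^2\ge1-4y\ge\lambda/(\lambda+4)$. Hence $B\le(\lambda+4)C^*$. $\square$

### Proof of Theorem 2

Let $n=K-1$, so that $\kappa=\lambda^{2n+3}$.

**(a)** We may assume $\lambda>2K^3$. Consider groups $j=0,\dots,n$ with $\theta_j=\lambda^{2j}$. Let $m_j=\lambda^{-j}$ for $j\ge1$, and let $m_0\ge\frac12$ be the remaining mass. Giving each group its own path shows that $C^*\le K$. Take an equilibrium, and let $k$ be a least loaded path.

*Case 1: $x_k<\lambda^{-n}/K$.* For each group $j$, choose a path that carries at least $m_j/K$ of it. None of these paths is $k$, so two groups $j<i$ have the same path. Therefore
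$$C\ge\frac{\theta_im_im_j}{K^2}\ge\frac{\lambda}{2K^2},$$
and the ratio is at least $\lambda/(2K^3)$.

*Case 2: $x_k\ge\lambda^{-n}/K$.* Let $\varepsilon=\lambda^{-n-1}\le x_k$. Form a new population by raising to $\kappa$ the VOT of mass $\varepsilon$ of the drivers on path $k$. Flows and tolls are unchanged, and $k$ is a fastest path, so the state remains an equilibrium. Its cost is at least $\kappa\varepsilon x_k\ge\lambda^2/K$.

To bound the new optimum, put groups $0$ and $1$ together, and give every other group, including the new one, its own path. This costs at most $(1+\lambda)+(n-1)+\kappa\varepsilon^2\le3\lambda$. The ratio is at least $\lambda/(3K)\ge\lambda/(2K^3)$.

**(b)** Define $\Gamma_0=1$ and $\Gamma_i=64\Gamma_{i-1}^5$, and let $\Gamma=\Gamma_n$. Every state costs at most $\kappa$, and $C^*\ge1/K$. If $\lambda<\Gamma$, any policy thus has ratio at most $K\Gamma^{2K+1}$. We assume from now on that $\lambda\ge\Gamma$.

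Number the paths $0,\dots,n$. Let $S_i=\sum_{k\ge i}x_k$, with $S_{n+1}=0$, and let $s_i=\max\{S_i,1/\kappa\}$. The policy is $\tau_0=0$ and $\tau_i=\tau_{i-1}+p_i$, where
$$p_i=\frac{\varphi(s_i/s_{i-1})}{s_{i-1}},\qquad\varphi(u)=\lambda^3u+2\kappa\max\{2\lambda u-1,0\}.$$
It is Lipschitz, each $p_i$ is at least $\lambda^3/\kappa$, and $\varphi(u)/u$ is nondecreasing.

Fix a population. Let $\Omega$ be either a single Nash equilibrium or the $\omega$-limit set of an interior trajectory. By (1) and the compactness of $\Omega$,
$$c_{rk}>c_{r\ell}\text{ throughout }\Omega\quad\Longrightarrow\quad z_{rk}=0\text{ throughout }\Omega.\tag{3}$$
Let $a_i$ and $b_i$ be the minimum and the maximum of $S_i$ on $\Omega$.

*Step 1: at each state of $\Omega$, path $k$ carries the ranks $(S_{k+1},S_k)$.*

Let $\theta_r>\theta_s$ and $j<k$. We must show that $z_{rj}z_{sk}=0$ on $\Omega$. The quantity
$$\frac{c_{rj}-c_{rk}}{\theta_r}-\frac{c_{sj}-c_{sk}}{\theta_s}=(\tau_k-\tau_j)\Big(\frac1{\theta_s}-\frac1{\theta_r}\Big)$$
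is bounded below by a positive constant. At an equilibrium, this excludes $z_{rj}z_{sk}>0$. Along an interior trajectory, the quantity is the derivative of
$$\frac1{\theta_r}\ln\frac{z_{rk}}{z_{rj}}+\frac1{\theta_s}\ln\frac{z_{sj}}{z_{sk}} .$$
This expression tends to infinity, so $z_{rj}z_{sk}\to0$.

*Step 2: $b_i\le b_{i-1}/\lambda$ for $1\le i\le n$.*

If $S_i\ge S_{i-1}/\lambda$, then $s_i\ge s_{i-1}/\lambda$ and $p_i\ge2\kappa$. For every group, each path $k\ge i$ then costs at least $\kappa$ more than each path $j<i$. At an equilibrium this forces $S_i=0$, so the claim holds.

For a trajectory, take any $b>b_{i-1}$. Eventually $S_{i-1}<b$. From then on, whenever $S_i\ge b/\lambda$, every group's log odds $\ln\big(\sum_{k\ge i}z_{rk}/\sum_{j<i}z_{rj}\big)$ fall at rate at least $\kappa$. Hence $S_i$ eventually drops below $b/\lambda$ and stays there. The claim follows as $b\downarrow b_{i-1}$.

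*Step 3: oscillations are bounded.*

Call $i$ *heavy* if $b_i\ge\kappa^{-1/2}$. The heavy indices form an initial segment. We prove by induction that
$$b_i\le\Gamma_ia_i\quad\text{for every heavy }i.\tag{4}$$
This is clear for $i=0$. Let $1\le i\le n$, suppose that $i-1$ is heavy and satisfies (4), and write $\gamma=\Gamma_{i-1}$. By Step 2, $b_i\le\gamma a_{i-1}/\lambda\le a_{i-1}/4$. Hence, on $\Omega$,
$$a_{i-1}/2\le x_{i-1}-x_i\le\gamma a_{i-1}.\tag{5}$$
We can therefore define $T_i=p_i/(x_{i-1}-x_i)>0$ on $\Omega$. The difference $c_{r,i-1}-c_{ri}$ has the sign of $\theta_r-T_i$.

Suppose that $i$ is heavy but $a_i<b_i/\Gamma_i$. Then $\Omega$ is the limit set of a trajectory. Take any $h\in(b_i/\Gamma_i,\ b_i/(2\gamma))$ that is not a jump point of $q$. Since $h>b_i/\lambda$, we have
$$\max\{a_i,\ b_{i+1},\ 1/\kappa\}<h<a_{i-1}.$$

*Claim.* Among the states of $\Omega$ with $h\le S_i\le2\gamma h$, one has $T_i\ge q(h)$ and one has $T_i\le q(h)$.

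To prove the claim, let $r$ be the group whose interval of ranks $(\alpha,\alpha')$ contains $h$. By Step 1, at a state of $\Omega$ its members on paths $i-1$ and $i$ fill the ranks between
$$A=\max\{\alpha,S_{i+1}\}\quad\text{and}\quad B=\min\{\alpha',S_{i-1}\},$$
and $A<h<B$. Thus $\pi=z_{ri}/(z_{ri}+z_{r,i-1})$ is continuous near $\Omega$. On $\Omega$, it equals $(S_i-A)/(B-A)$ truncated to $[0,1]$.

Define the constant $\pi_h\in(0,1)$ by
$$h=(1-\pi_h)\alpha+\pi_h\min\{\alpha',a_{i-1}\},$$
and let $J=(1-\pi_h)A+\pi_hB$. On $\Omega$, the difference $\pi-\pi_h$ has the sign of $S_i-J$, and
$$h\le J\le S_{i+1}+\gamma h\le2\gamma h .$$
Since $a_i<h$ and $b_i>2\gamma h$, the difference $\pi-\pi_h$ takes both signs on $\Omega$. So there are arbitrarily late times with $\pi=\pi_h$ and $\dot\pi\le0$, and others with $\pi=\pi_h$ and $\dot\pi\ge0$. By (1),
$$\dot\pi=\pi(1-\pi)(c_{r,i-1}-c_{ri}).$$
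Limit points along these two sequences of times have $S_i=J$, and they prove the claim.

Apply the claim at two admissible levels $h_1<b_i/(32\gamma^5)$ and $h_2>b_i/(4\gamma)$. We obtain $z^1,z^2\in\Omega$ with
$$T_i(z^2)\le q(h_2)\le q(h_1)\le T_i(z^1),\qquad S_i(z^2)\ge4\gamma^3S_i(z^1).$$
At both states, $s_i=S_i$ and $s_{i-1}=S_{i-1}$. From $z^1$ to $z^2$, the ratio $S_i/S_{i-1}$ grows by a factor of at least $4\gamma^2$, and hence so does $\varphi(S_i/S_{i-1})$. By (4) for $i-1$ and (5), the product $S_{i-1}(x_{i-1}-x_i)$ grows by a factor of at most $2\gamma^2$. Thus $T_i(z^2)\ge2T_i(z^1)$, a contradiction. This proves (4), and (5) holds whenever $i-1<n$ is heavy.

*Step 4: the cost on each path, except for a heavy path $n$.*

Fix $z\in\Omega$ and a used path $i$, and let $t_i$ be the highest VOT on it. The cost incurred on this path is
$$x_i\sum_r\theta_rz_{ri}\le x_i\sqrt{t_i}\,\mu .$$
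Observation 1 gives $1\le\mu\le\sqrt{KC^*}$. Let $\lesssim$ hide factors that depend only on $K$. The cost on path $i$ is then $\lesssim\lambda C^*$ provided that
$$x_i\sqrt{t_i}\lesssim\lambda\sqrt{C^*}.\tag{6}$$
If $i$ is not heavy, then $x_i\sqrt{t_i}\le1$, and (6) holds. Now let $i<n$ be heavy.

Suppose first that $b_{i+1}\ge a_i/(2\lambda)$. By Step 1, $S_{i+1}\sqrt{t_i}\le\mu$. It follows that $b_{i+1}\sqrt{t_i}\le\Gamma\mu$, by (4) if $i+1$ is heavy and by $t_i\le\kappa$ otherwise. Hence $x_i\sqrt{t_i}\le\Gamma a_i\sqrt{t_i}\le2\Gamma^2\lambda\mu$, which gives (6).

Suppose instead that $b_{i+1}<a_i/(2\lambda)$. We also have $1/\kappa\le a_i/(2\lambda)$, because $a_i\ge\kappa^{-1/2}/\lambda$ and $\kappa^{1/2}\ge2\lambda^2$. So $s_{i+1}/s_i\le1/(2\lambda)$ on $\Omega$, and (5) gives $T_{i+1}\le\lambda^2/a_i^2$ there. By (3), $t_i\le\lambda^2/a_i^2$. Hence $x_i\sqrt{t_i}\le\Gamma\lambda$, which again gives (6).

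*Step 5: the cost on path $n$ when it is heavy.*

All paths are now heavy. By (4) and (5), we have $x_0>\dots>x_n$, and $x_i$, $a_i$ and $b_i$ agree up to factors that depend only on $K$. Also $s_i=S_i$ on $\Omega$. For $i\ge1$, it follows that $T_i\ge\lambda^3a_i/b_{i-1}^3$ on $\Omega$. By (3), every driver on path $i$ has at least this VOT.

Call the drivers on path $i$ at $z$ *class $i$*. In an optimal state, divide each group's flow among the classes in proportion to $(z_{ri})_i$. For each class $i$, choose a path that carries at least $x_i/K$ of it at the optimum.

If the $K$ chosen paths are distinct, every load at the optimum is at least $x_n/K$. The cost of class $n$ at $z$ is then at most $KC^*$.

Otherwise, two classes $j<i$ have the same path, whose load is at least $x_j/K\ge x_{i-1}/K$. Therefore
$$C^*\ge\frac{\lambda^3a_i}{b_{i-1}^3}\cdot\frac{x_i}{K}\cdot\frac{x_{i-1}}K\gtrsim\lambda^3\Big(\frac{b_i}{b_{i-1}}\Big)^2 .$$
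By Step 2, $b_n=\prod_{k=1}^n(b_k/b_{k-1})\le\lambda^{-(n-1)}b_i/b_{i-1}$. Thus $C^*\gtrsim\lambda^{2n+1}b_n^2=\kappa b_n^2/\lambda^2$, which implies (6) for path $n$.

Summing over the paths gives $C(z)\lesssim\lambda C^*$. $\square$

### Proof of Theorem 3

**(a)** If $\lambda\le8$, take the whole state space. Otherwise, let $N=\lceil\lambda\rceil$, so that $N^3\le2\kappa$. The travel times are $x$ on the short path and $N(1-x)$ on the long one. They are equal at $\bar x=N/(N+1)\ge\frac34$, so $g_\theta(\bar x)$ does not depend on $\theta$. In each case below, Lemma A(ii) applies to the stated interval and provides the required set.

*Case 1: $g_1(\bar x)\ge0$.* Use $[\bar x,1]$, and give VOT $\kappa$ to mass $2/N$ and VOT $1$ to the rest. The long path carries less than $1/N$. At least $1/N$ of the high-VOT group is therefore on the short path, and $C\ge3\kappa/(4N)$. Reserving the short path for this group gives $C^*\le4\kappa/N^2+N\le6\kappa/N^2$. The ratio is at least $N/8$.

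*Case 2: $g_1(\frac12)\le0$.* Use $[0,\frac12]$, and give everyone VOT $1$. Then $C\ge N/4$ and $C^*\le1$.

*Case 3: $g_1(\bar x)<0<g_1(\frac12)$.* The short path is faster at $x=\frac12$, so $g_\kappa(\frac12)>0$ as well. Use $[\frac12,\bar x]$, and give VOT $\kappa$ to mass $(\kappa N)^{-1/2}$ and VOT $1$ to the rest. Both travel times are at least $\frac12$, so $C\ge\frac12\sqrt{\kappa/N}$. Reserving the long path for the high-VOT group gives $C^*\le2$. The ratio is at least $\frac14\sqrt{\kappa/N}\ge\lambda/8$.

**(b)** To choose $x^\circ$, rescale $\Phi$ so that $\nu=1$. This leaves all ratios of social costs unchanged. Let $\gamma=\kappa-1$.

*Step 1: reduction to partial sums.* This step follows the idea of approximate majorization (Goel and Meyerson, 2006). For $x\in X$ and $u\in[0,1]$, define
$$H_x(u)=\|x\|^2+\gamma\min\{\langle f,x\rangle:\ 0\le f\le x,\ \mathbf 1'f=u\}.$$
Since $\langle f,x\rangle\ge\|f\|^2\ge u^2$,
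$$H_x(u)\ge1+\gamma u^2.\tag{7}$$
Let $u_v$ be the mass of drivers with VOT above $v$. For any state $z$ with aggregate state $x$,
$$C(z)=\|x\|^2+\int_1^\kappa\Big\langle\sum_{r:\,\theta_r>v}z_r,\ x\Big\rangle dv\ge\frac1\gamma\int_1^\kappa H_x(u_v)\,dv .$$
Equality holds if higher VOTs are assigned to faster paths.

It therefore suffices to find $x^\circ\in X$ and $\rho_0<3\lambda$ such that
$$H_{x^\circ}(u)\le\rho_0H_x(u)\quad\text{for all }x\in X,\ u\in[0,1].\tag{8}$$
Indeed, for every population, the sorted state with aggregate state $x^\circ$ then costs at most $\rho_0C^*$. Observation 2 completes the proof once $M$ satisfies $(1+\kappa/(4M))\rho_0\le3\lambda$.

*Step 2: the reference flow.* Let
$$D=\max\Big\{\frac{1+\gamma\,\mathbf 1'f}{\|x\|^2+\gamma\langle f,x\rangle}:\ x\in X,\ 0\le f\le x\Big\}.$$
The maximum exists by compactness, and
$$1+\gamma u\le D\,H_x(u)\quad\text{for all }x,u.\tag{9}$$
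If $D<3\lambda$, take $x^\circ$ with $\|x^\circ\|=1$. The choice $f=ux^\circ$ gives $H_{x^\circ}(u)\le1+\gamma u$, so (8) holds with $\rho_0=D$.

Suppose that $D\ge3\lambda$. Let $(\hat x,\hat f)$ attain the maximum, and let $\eta=\mathbf 1'\hat f$ and $L=\|\hat x\|^2\ge1$. Then
$$\gamma\eta=(DL-1)+D\gamma\langle\hat f,\hat x\rangle .$$
Both terms on the right are nonnegative, and $DL-1\ge2\lambda L$. Hence $\eta>0$, and the unit flow $e=\hat f/\eta\in X$ satisfies
$$2\lambda L\le\kappa\eta,\qquad\eta\le\eta\|e\|^2\le\langle e,\hat x\rangle\le\frac1D.\tag{10}$$
Set $s=\lambda\eta\le\frac13$ and
$$x^\circ=se+(1-s)\hat x\in X .$$
From (10) and $\kappa=\lambda^3$, we obtain
$$\langle e,x^\circ\rangle\le\frac{\lambda+1}D\le\frac{2\lambda}D,\qquad L\le\frac{\lambda s}2\le\frac\lambda6 .$$
Moreover, since $\lambda+2\le D$,
$$\|x^\circ\|^2=s\langle e,x^\circ\rangle+s(1-s)\langle e,\hat x\rangle+(1-s)^2L\le s\,\frac{\lambda+2}D+(1-s)L\le L .$$

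*Step 3: verification of (8).* If $u\le s$, then $ue\le x^\circ$. Using $f=ue$, (7) and (9),
$$H_{x^\circ}(u)\le L+\frac{2\lambda\gamma u}{D}\le\Big(\frac\lambda6+2\lambda\Big)H_x(u).$$
If $u>s$, then using $f=ux^\circ$ and (7),
$$H_{x^\circ}(u)\le L(1+\gamma u)\le\frac Ls(1+\gamma u^2)\le\frac\lambda2H_x(u).$$
Thus (8) holds with $\rho_0=13\lambda/6<3\lambda$. $\square$
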